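# Query Conservative Extensions in Horn Description Logics with Transitive Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query conservative extensions are known to be 2ExpTime-complete in Horn-$\mathcal{ALCHIF}$, provided that functional roles have no subroles. We determine what happens when transitive roles and qualified number restrictions are added, with transitive roles allowed both in the data and in conjunctive queries. For arbitrary signatures, the problem is 2ExpTime-complete in Horn-$\mathcal{SIQ}$, Horn-$\mathcal{SHQ}$, and Horn-$\mathcal{ALCHIQ}$, which arise from Horn-$\mathcal{SHIQ}$ by giving up role inclusions, inverse roles, and transitivity, respectively. When all three features are present, it is undecidable, even without number restrictions and with a single role name in the data and query signatures. In full Horn-$\mathcal{SHIQ}$, it is again 2ExpTime-complete if every role in the query signature is simple or transitive in the TBox that is being extended. The results also apply to query entailment and, with the last condition imposed on both TBoxes, to query inseparability.

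## 1. Introduction

An ontology that mediates access to data rarely stays fixed. It is revised, combined with other ontologies, or cut down to a module, and its users need to know whether their queries are affected. For ontologies given as description logic (DL) TBoxes, this is formalized relative to a data signature $\mathbf A$ and a query signature $\mathbf Q$. A TBox $\mathcal T_1$ *CQ entails* a TBox $\mathcal T_2$ if, over every $\mathbf A$-ABox consistent with both, each answer to a conjunctive query (CQ) in $\mathbf Q$ under $\mathcal T_2$ is also an answer under $\mathcal T_1$. If moreover $\mathcal T_1\subseteq\mathcal T_2$, then $\mathcal T_2$ is a *conservative extension* of $\mathcal T_1$. Entailment in both directions is called *inseparability*.

These problems are ExpTime-complete in $\mathcal{EL}$ (Lutz & Wolter, 2010). They are 2ExpTime-complete in Horn-$\mathcal{ALC}$, where the upper bound for entailment even allows $\mathcal T_1$ to be an $\mathcal{ALC}$ TBox, while entailment and inseparability are undecidable in $\mathcal{ALC}$ itself (Botoeva et al., 2019). Jung, Lutz, Martel, and Schneider (2020) extended 2ExpTime-completeness to Horn-$\mathcal{ALCHIF}$. They assumed that functional roles have no subroles, conjectured that this assumption is unnecessary, and asked what happens with transitive roles, that is, in Horn-$\mathcal{SHIF}$. Jung, Lutz, and Marcinkowski (2022) then proved decidability for frontier-one existential rules and undecidability for linear rules of high arity. Neither class of rules can express transitivity or counting.

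Transitivity affects the known approach at its base. Entailment amounts to the existence of homomorphisms from all *finite* parts of a universal model of $\mathcal T_2$ into the models of $\mathcal T_1$. Jung et al. (2020) assemble these into a single homomorphism on the part that is $\mathbf Q$-connected to the ABox, and treat the other parts with mosaics. The assembly step needs a target of finite degree. With a transitive role, it fails (Example 6).

In this article, we answer their question and confirm their conjecture for the three CQ problems. We prove the following.

1. All three problems are 2ExpTime-complete in Horn-$\mathcal{SIQ}$, Horn-$\mathcal{SHQ}$, and Horn-$\mathcal{ALCHIQ}$, for arbitrary signatures.
2. All three are undecidable in Horn-$\mathcal{SHI}$, and hence in Horn-$\mathcal{SHIF}$.
3. In Horn-$\mathcal{SHIQ}$, entailment and conservative extensions are 2ExpTime-complete on *tame* inputs. An input is tame, for instance, if each role in $\mathbf Q$ is simple or transitive in $\mathcal T_1$. The same holds for inseparability if both directions are tame.

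The upper bounds for entailment do not require $\mathcal T_1$ to be Horn. On tame inputs, which include all inputs covered by the Horn-$\mathcal{ALCHIF}$ result, the running time is single exponential for fixed $\mathcal T_2$. Our undecidability proof uses just one query role that is neither simple nor transitive.

For the upper bounds, we certify that some finite part has no homomorphic image. The certificate is a dependency relation on a tree model whose paths have bounded length. Instead of boundedness, a tree automaton checks that there is no infinite path, forwards or backwards. The two conditions agree on regular trees, which is enough for an emptiness test, and no mosaics are needed.

Exchanging boundedness for a condition that agrees with it on regular objects is a known principle in automata theory. Our use of it is closest to the work of Bojańczyk (2002) on two-way automata; see also Bojańczyk (2015) and, for the pumping of dependency paths, Blumensath, Otto, and Weyer (2014). Regular models were used to analyze finite homomorphisms by Botoeva et al. (2019). The overall plan of unraveling the ABox and then running an automaton on it, together with a model of $\mathcal T_1$, follows Botoeva et al. (2019) and Jung et al. (2020).

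Section 2 fixes notation and constructs universal structures. Section 3 characterizes non-entailment by tree-shaped witnesses. Section 4 proves the complexity results, Section 5 proves undecidability, and Section 6 lists open questions.

## 2. Preliminaries

### 2.1 Description Logics

A *role* is a role name $r$ or its inverse $r^-$. We identify $(r^-)^-$ with $r$ and $r^-(a,b)$ with $r(b,a)$. A $\mathcal{SHIQ}$ *TBox* $\mathcal T$ is a finite set of statements of the forms
$$A_1\sqcap\dots\sqcap A_k\sqsubseteq B_1\sqcup\dots\sqcup B_m,\qquad A\sqsubseteq\forall r.B,\qquad A\sqsubseteq(\geqslant n\ r.B),\qquad A\sqsubseteq(\leqslant n\ r.B),$$
*role inclusions* $r\sqsubseteq s$, and *transitivity assertions* $\mathsf{trans}(t)$. Here $A,B,A_i,B_i$ are concept names, $r,s$ are roles, $t$ is a role name, $k,m\ge0$, and $n\geq1$ is written in unary. The empty conjunction is $\top$, the empty disjunction is $\bot$, and $\exists r.B$ stands for $(\geqslant1\ r.B)$. The semantics is the usual one.

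Let $\sqsubseteq^*$ be the least preorder on roles that contains $(r,s)$ and $(r^-,s^-)$ for all $r\sqsubseteq s\in\mathcal T$. If $\mathsf{trans}(t)\in\mathcal T$, then $t$ and $t^-$ are *transitive in* $\mathcal T$. A role $s$ is *simple in* $\mathcal T$ if there is no transitive $t\sqsubseteq^*s$. As usual, roles in number restrictions other than $\exists r.B$ must be simple.

A TBox is *Horn* if always $m\le1$ and $n=1$. This is the customary normal form of Horn-$\mathcal{SHIQ}$ (Eiter et al., 2012), and we take it as the definition. Concept names introduced by normalization are kept outside the data and query signatures. Functionality of $r$ is expressed by $\top\sqsubseteq Y$ and $Y\sqsubseteq(\leqslant1\ r.Y)$, and $r$ may have subroles.

A TBox is *forward* if inverse roles occur only in statements $A\sqsubseteq\forall r^-.B$, which are the normal form of $\exists r.A\sqsubseteq B$. We consider the following fragments of Horn-$\mathcal{SHIQ}$:

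- Horn-$\mathcal{SHQ}$ admits only forward TBoxes;
- Horn-$\mathcal{SIQ}$ has no role inclusions;
- Horn-$\mathcal{ALCHIQ}$ has no transitivity assertions;
- Horn-$\mathcal{SHI}$ has no at-most restrictions.

We identify an interpretation $\mathcal J$ with its domain together with its set of true *atoms* $A(d)$ and $r(d,e)$. For a set $\rho$ of roles, put $\rho^{\mathcal J}=\bigcap_{r\in\rho}r^{\mathcal J}$. In particular, $\emptyset^{\mathcal J}$ is the universal relation. If $(d,e)\in\rho^{\mathcal J}$, we call $e$ a *$\rho$-neighbor* of $d$ and say that $(d,e)$ *carries* the roles in $\rho$. Paths may repeat elements unless they are called simple.

Let $\mathcal T^\flat$ be $\mathcal T$ without its transitivity assertions. The *closure* $\mathsf{cl}_{\mathcal T}(\mathcal J)$ agrees with $\mathcal J$ on the domain and on concept names, and interprets each role $s$ as
$$s^{\mathcal J}\ \cup\bigcup_{t\sqsubseteq^*s,\ t\text{ transitive}}(t^{\mathcal J})^+ .$$
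Following the standard treatment of transitivity, we assume that all TBoxes have the following property.

**(P)** If $A\sqsubseteq\forall s.B\in\mathcal T$ and $t\sqsubseteq^*s$ is transitive, then for some concept name $C$, the TBox $\mathcal T^\flat$ implies $A\sqsubseteq\forall t.C$, $C\sqsubseteq\forall t.C$, and $C\sqsubseteq B$.

To achieve (P), add these three statements with a fresh $C$ for each original statement and each such $t$. The new statements satisfy (P) with the same $C$. The size grows polynomially, and every old model expands to a new one by interpreting $C$ as the set of $t$-neighbors of instances of $A$.

**Lemma 1.** *Every homomorphism from $\mathcal J$ to a model of $\mathcal T$ is also a homomorphism from $\mathsf{cl}_{\mathcal T}(\mathcal J)$. If $\mathcal J\models\mathcal T^\flat$, then $\mathsf{cl}_{\mathcal T}(\mathcal J)\models\mathcal T$.*

*Proof.* The first claim holds because $t$-paths are mapped to $t$-paths. For the second, the closure preserves role inclusions and interprets each transitive $t$ as $(t^{\mathcal J})^+$. Adding edges preserves at-least restrictions. At-most restrictions concern simple roles, which do not change. Universal restrictions hold by (P). ∎

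### 2.2 Query Conservative Extensions and Entailment

A *signature* is a finite set of concept and role names. A *$\mathbf Q$-role* is a role whose name is in $\mathbf Q$. An *ABox* $\mathcal A$ is a non-empty set of assertions $A(a)$ and $r(a,b)$ over a set $\mathsf{ind}(\mathcal A)$ of individuals, namely those that occur in it. In proofs, we allow countably infinite ABoxes. Like Jung et al. (2020), we make the standard name assumption: a model of $\mathcal A$ contains $\mathsf{ind}(\mathcal A)$, and individuals denote themselves.

A *CQ* $q(\mathbf x)$ is a non-empty conjunction of atoms in which the variables outside $\mathbf x$ are existentially quantified. Any role may occur in it. We write $\mathcal T,\mathcal A\models q(\mathbf a)$ if $q(\mathbf a)$ holds in all models of $\mathcal T$ and $\mathcal A$.

**Definition 2.** We say that $\mathcal T_1$ *$(\mathbf A,\mathbf Q)$-CQ entails* $\mathcal T_2$, written $\mathcal T_1\models_{\mathbf A,\mathbf Q}\mathcal T_2$, if $\mathcal T_2,\mathcal A\models q(\mathbf a)$ implies $\mathcal T_1,\mathcal A\models q(\mathbf a)$ whenever $\mathcal A$ is a finite $\mathbf A$-ABox consistent with each of the two TBoxes, $q$ is a $\mathbf Q$-CQ, and $\mathbf a$ is a tuple over $\mathsf{ind}(\mathcal A)$. If also $\mathcal T_1\subseteq\mathcal T_2$, then $\mathcal T_2$ is a *CQ conservative extension* of $\mathcal T_1$. The TBoxes are *CQ inseparable* if each entails the other.

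We write $\sqsubseteq_i^*$ and $\mathsf{cl}_i$ for the role preorder and the closure of $\mathcal T_i$.

**Definition 3.** A *critical pair* $(t,s)$ consists of a role $t$ that is transitive in $\mathcal T_2$ and a $\mathbf Q$-role $s$ with $t\sqsubseteq_2^*s$. It is *covered* if some $\mathbf Q$-role $s'$ that is transitive in $\mathcal T_1$ satisfies $t\sqsubseteq_2^*s'\sqsubseteq_1^*s$. The triple $(\mathcal T_1,\mathcal T_2,\mathbf Q)$ is

- *covered* if all critical pairs are covered;
- *tame* if, for every critical pair $(t,s)$, the pair is covered or $s$ is simple in $\mathcal T_1$.

If each $\mathbf Q$-role is simple or transitive in $\mathcal T_1$, then the triple is tame: take $s'=s$ in the transitive case. This applies to every $\mathbf Q$ when $\mathcal T_1$ has no role inclusions or no transitivity assertions. The triple is also tame if the two TBoxes have the same role inclusions and transitivity assertions and $\mathbf Q$ contains all transitive role names: take $s'=t$.

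### 2.3 Universal Structures

Fix a Horn TBox $\mathcal T$. A *type* is a set of concept names from $\mathcal T$, also read as a conjunction. A *link* is a pair $(\rho,\tau')$ of a non-empty set $\rho$ of roles over the role names of $\mathcal T$ and a type $\tau'$. If $\mathcal T$ is forward, then $\rho$ may contain only role names.

A type $\tau$ *requires* $(\rho,\tau')$ if, in every model of $\mathcal T^\flat$, every instance of $\tau$ has a $\rho$-neighbor that is an instance of $\tau'$. We write $\tau\rightsquigarrow(\rho,\tau')$ if $(\rho,\tau')$ is componentwise maximal among the links required by $\tau$. This relation, subsumption between types, and satisfiability of types are computable in exponential time, since CQ evaluation in Horn-$\mathcal{ALCHIQ}$ is in ExpTime (Eiter et al., 2008).

The *saturation* $\mathsf{sat}(\mathcal A)$ is the least set of assertions over $\mathsf{ind}(\mathcal A)$ that contains $\mathcal A$ and is closed under the following rules, which are a semantic form of the completion rules of Eiter et al. (2012). We write $\tau(a)$ and $\rho(a,b)$ for the corresponding sets of assertions.

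- **(R1)** From $\tau(a)$ derive $B(a)$, if $B$ occurs in $\mathcal T$ and $\mathcal T^\flat\models\tau\sqsubseteq B$.
- **(R2)** From $A(a)$ and $r(a,b)$ derive $B(b)$, if $A\sqsubseteq\forall r.B\in\mathcal T$.
- **(R3)** From $r(a,b)$ derive $s(a,b)$, if $r\sqsubseteq s\in\mathcal T$.
- **(R4)** From $A(a)$, $\tau(a)$, $r(a,b)$, and $B(b)$ derive $\rho(a,b)$ and $\tau'(b)$, if $A\sqsubseteq(\leqslant1\ r.B)\in\mathcal T$, $\tau\rightsquigarrow(\rho,\tau')$, $r\in\rho$, and $B\in\tau'$.

Let $\mathsf{tp}(a)$ be the set of concept names from $\mathcal T$ that hold at $a$ in $\mathsf{sat}(\mathcal A)$. The saturation has a *clash* if some $\mathsf{tp}(a)$ is unsatisfiable w.r.t. $\mathcal T^\flat$, or if $\mathsf{sat}(\mathcal A)$, viewed as an interpretation, violates an at-most restriction of $\mathcal T$.

The *skeleton* $\mathcal W_{\mathcal A}$ is generated from $\mathsf{sat}(\mathcal A)$ as follows. Every element $d$, old or new, receives one fresh *child* $e$ for each link with $\mathsf{tp}(d)\rightsquigarrow(\rho,\tau')$. The child satisfies exactly the concept names in $\mathsf{tp}(e):=\tau'$, and $(d,e)$ carries exactly the roles in $\rho$. The new elements are *anonymous*. We write $\mathcal W|_a$ for the tree generated below an individual $a$, including the root $a$ with label $\mathsf{tp}(a)$. Up to isomorphism, it depends only on $\mathsf{tp}(a)$.

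**Lemma 4.** *$\mathcal A$ is consistent with $\mathcal T$ iff $\mathsf{sat}(\mathcal A)$ has no clash. In that case, $\mathcal W_{\mathcal A}$ satisfies the role inclusions of $\mathcal T$, and for all CQs $q$ and tuples $\mathbf a$ of individuals,*
$$\mathcal T,\mathcal A\models q(\mathbf a)\quad\text{iff}\quad\mathsf{cl}_{\mathcal T}(\mathcal W_{\mathcal A})\models q(\mathbf a).$$

*Proof.* The rules are sound, so a clash rules out models. By soundness and the definition of links, $\mathcal W_{\mathcal A}$ can be mapped homomorphically, level by level, into any model of $\mathcal T$ and $\mathcal A$, fixing the individuals. By Lemma 1, so can its closure. Role inclusions hold in $\mathcal W_{\mathcal A}$ by (R3) and the maximality of links. Assuming that there is no clash, it remains to find a model $\mathcal V\subseteq\mathcal W_{\mathcal A}$ of $\mathcal T^\flat$ and $\mathcal A$, because $\mathsf{cl}_{\mathcal T}(\mathcal V)$ is then a model of $\mathcal T$ and $\mathcal A$ contained in $\mathsf{cl}_{\mathcal T}(\mathcal W_{\mathcal A})$.

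Call $e$ *old for* $d$ if both are individuals or $e$ is the parent of $d$. Obtain $\mathcal V$ by deleting, with its subtree, each child of an element $d$ whose link $(\rho,\tau')$ is already realized by an old element. This means that some $e$ that is old for $d$ is a $\rho$-neighbor of $d$ with $\tau'\subseteq\mathsf{tp}(e)$.

All types in $\mathcal V$ are satisfiable, since there is no clash and a satisfiable type requires only satisfiable types. They are closed under consequence by (R1) and maximality. Hence the inclusions without roles hold. If $A\sqsubseteq\exists r.B\in\mathcal T$ and $A\in\mathsf{tp}(d)$, then $(\{r\},\{B\})$ extends to a maximal required link, which is realized by a child or by an old element.

A statement $A\sqsubseteq\forall r.B$ holds between individuals by (R2). Consider a child of $d$ with link $(\rho,\tau')$. If $A\in\mathsf{tp}(d)$ and $r\in\rho$, then $B\in\tau'$ by maximality. If $A\in\tau'$ and $r^-\in\rho$, then $\mathcal T^\flat\models\mathsf{tp}(d)\sqsubseteq B$, so $B\in\mathsf{tp}(d)$.

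Finally, let $A\sqsubseteq(\leqslant1\ r.B)\in\mathcal T$ and $A\in\mathsf{tp}(d)$, and suppose that $d$ has two distinct $r$-neighbors in $B$. They are not both old, since there is no clash and parents are unique. So one is a child, with link $(\rho,\tau')$. Call the other $e$.

- Suppose $e$ is a child too. In every model, the witnesses of the two links coincide, so $\mathsf{tp}(d)$ requires their union. By maximality the links are equal, a contradiction.
- Suppose $d$ and $e$ are individuals. By (R4), $e$ realizes $(\rho,\tau')$, so the child was deleted.
- Suppose $e$ is the parent of $d$, via the link $(\rho_0,\mathsf{tp}(d))$. Then $r^-\in\rho_0$, so $\mathcal T$ is not forward. In any model of $\mathcal T^\flat$, take an instance $e'$ of $\mathsf{tp}(e)$ and a witness $d'$ for this link. The at-most restriction forces the $(\rho,\tau')$-witness of $d'$ to be $e'$. Thus $\tau'\subseteq\mathsf{tp}(e)$ and, by maximality, $\rho_0$ contains the inverses of all roles in $\rho$. Again the child was deleted. ∎

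## 3. Model-Theoretic Characterization

In this section and the next, $\mathcal T_1$ is a $\mathcal{SHIQ}$ TBox and $\mathcal T_2$ is a Horn-$\mathcal{SHIQ}$ TBox. Types, saturations, and skeletons always refer to $\mathcal T_2$. We first localize non-entailment at one individual and then unravel at that individual.

### 3.1 Local Counterexamples

Let $\mathcal I$ be a model of $\mathcal A$, and let $D$ be a set of atoms of $\mathsf{cl}_2(\mathcal W_{\mathcal A})$. A *match* of $D$ in $\mathcal I$ is a map into $\mathcal I$ that fixes individuals and makes all atoms of $D$ true. We write $D\to^{\mathsf{fin}}\mathcal I$ if every finite subset of $D$ has a match.

A *counterexample* is a pair $(\mathcal A,\mathcal I)$ such that $\mathcal A$ is an $\mathbf A$-ABox consistent with $\mathcal T_2$, $\mathcal I$ is a model of $\mathcal T_1$ and $\mathcal A$, and some finite set of $\mathbf Q$-atoms of $\mathsf{cl}_2(\mathcal W_{\mathcal A})$ has no match in $\mathcal I$.

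**Lemma 5.** *$\mathcal T_1\not\models_{\mathbf A,\mathbf Q}\mathcal T_2$ iff there is a counterexample. Its model can be chosen countably infinite.*

*Proof.* Let $\mathcal A,q,\mathbf a$ witness non-entailment, and take a countable model $\mathcal I$ of $\mathcal T_1$ and $\mathcal A$ with $\mathcal I\not\models q(\mathbf a)$. Adding disjoint copies of $\mathcal I$ makes it infinite and keeps $q(\mathbf a)$ false, since the copies map back to $\mathcal I$. By Lemma 4, $q(\mathbf a)$ holds in $\mathsf{cl}_2(\mathcal W_{\mathcal A})$. The atoms that witness this have no match in $\mathcal I$.

Conversely, read a finite set of atoms without a match as a CQ $q(\mathbf a)$, quantifying the anonymous elements. By Lemma 4, $\mathcal T_2,\mathcal A\models q(\mathbf a)$. By compactness, this holds for a finite ABox $\mathcal A_0\subseteq\mathcal A$ that mentions all of $\mathbf a$. The model $\mathcal I$ shows $\mathcal T_1,\mathcal A_0\not\models q(\mathbf a)$. ∎

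Finite matches need not combine into a total one, even on the part that is $\mathbf Q$-connected to the ABox.

**Example 6.** Let $\mathbf A=\{A\}$, $\mathbf Q=\{t,r\}$, and
$$\mathcal T_1=\{A\sqsubseteq\exists t.B,\ B\sqsubseteq\exists e.B,\ e\sqsubseteq t,\ e\sqsubseteq r^-,\ \mathsf{trans}(t)\},\qquad \mathcal T_2=\{A\sqsubseteq\exists t.C,\ C\sqsubseteq\exists r.C\}.$$
From $A(a)$, the first TBox generates $b_1,b_2,\dots$ with $t(a,b_i)$ and $r(b_{i+1},b_i)$ for all $i$. The second generates $x_1,x_2,\dots$ with $t(a,x_1)$ and $r(x_i,x_{i+1})$. Each prefix $x_1,\dots,x_n$ can be sent to $b_n,\dots,b_1$, so $\mathcal T_1\models_{\mathbf A,\mathbf Q}\mathcal T_2$. The whole path has no match.

We now treat two cases in parallel. In the *covered case*, $(\mathcal T_1,\mathcal T_2,\mathbf Q)$ is covered. In the *forward case*, both TBoxes are forward. If both apply, either may be chosen. For an ABox $\mathcal A$ consistent with $\mathcal T_2$, define the following sets.

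- $D_{\mathsf{ind}}$ consists of the $\mathbf Q$-role atoms of $\mathsf{cl}_2(\mathsf{sat}(\mathcal A))$.
- $D_a$, for an individual $a$, consists of the $\mathbf Q$-atoms of $\mathcal W|_a$. In the forward case, it also contains all atoms $s(x,y)$ of $\mathsf{cl}_2(\mathcal W_{\mathcal A})$ with $s\in\mathbf Q$ a role name and $y$ an anonymous element of $\mathcal W|_a$.

**Lemma 7.** *In both cases, if $(\mathcal A,\mathcal I)$ is a counterexample, then some atom of $D_{\mathsf{ind}}$ is false in $\mathcal I$, or $D_a\not\to^{\mathsf{fin}}\mathcal I$ for some individual $a$.*

*Proof.* Suppose that neither holds. In the forward case, role names lead from parents to children, so a path of role-name edges that has entered the anonymous part of $\mathcal W|_a$ stays there. Hence in both cases, distinct sets $D_a$ share no anonymous elements, and their matches can be combined. Therefore $D\to^{\mathsf{fin}}\mathcal I$ for $D=\mathcal A\cup D_{\mathsf{ind}}\cup\bigcup_aD_a$.

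In the forward case, $D$ contains all $\mathbf Q$-atoms of $\mathsf{cl}_2(\mathcal W_{\mathcal A})$, a contradiction.

In the covered case, $D$ contains all $\mathbf Q$-atoms of $\mathcal W_{\mathcal A}$. Any other $\mathbf Q$-atom $s(x,y)$ of the closure comes from a $t$-path from $x$ to $y$, for a critical pair $(t,s)$. Take $s'$ as in Definition 3. The edges of the path carry $s'$, so they yield finitely many atoms of $D$. Every match of these in $\mathcal I$ also satisfies $s(x,y)$, since $s'$ is transitive in $\mathcal T_1$ and $s'\sqsubseteq_1^*s$. So every finite set of $\mathbf Q$-atoms of the closure has a match, again a contradiction. ∎

### 3.2 Tree-Shaped Witnesses

We view $\mathbb N^*$ as a tree with root $\varepsilon$ and allow its nodes as individuals. A *tree pair* $(\mathcal A,\mathcal J)$ consists of

- an $\mathbf A$-ABox $\mathcal A$ that is consistent with $\mathcal T_2$ and has $\varepsilon\in\mathsf{ind}(\mathcal A)$, and
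- a model $\mathcal J$ of $\mathcal T_1^\flat$ and $\mathcal A$ with domain $\mathbb N^*$, in which roles connect only adjacent nodes.

It is *oriented* if there are no $d,e$ such that both $(d,e)$ and $(e,d)$ carry a role name in $\mathcal J$. By Lemma 1, $\mathsf{cl}_1(\mathcal J)$ is a model of $\mathcal T_1$ and $\mathcal A$.

The next lemma adapts the unraveling tolerance of Horn DLs (Lutz & Wolter, 2017). Our unraveling keeps parallel edges together, which is what subroles of functional roles require.

**Lemma 8.** *Let $\mathcal A$ be an $\mathbf A$-ABox consistent with $\mathcal T_2$, let $\mathcal I$ be a countably infinite model of $\mathcal T_1$ and $\mathcal A$, and let $a\in\mathsf{ind}(\mathcal A)$. There are a tree pair $(\mathcal A',\mathcal J)$ and a homomorphism $\pi$ from $\mathsf{cl}_1(\mathcal J)$ to $\mathcal I$ with $\pi(\varepsilon)=a$ such that for all $d\in\mathsf{ind}(\mathcal A')$:*

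1. *$\pi(d)\in\mathsf{ind}(\mathcal A)$ and $\mathsf{tp}(d)=\mathsf{tp}(\pi(d))$;*
2. *for every role $r$, $\pi$ maps the $r$-neighbors of $d$ in $\mathsf{sat}(\mathcal A')$ bijectively to those of $\pi(d)$ in $\mathsf{sat}(\mathcal A)$.*

*If both TBoxes are forward, the tree pair can be chosen oriented.*

*Proof.* We choose a set $E$ of ordered pairs of adjacent nodes and a map $\pi:\mathbb N^*\to\Delta^{\mathcal I}$ with $\pi(\varepsilon)=a$ such that

$(*)$ for every node, $\pi$ maps its $E$-successors bijectively onto $\Delta^{\mathcal I}$, and likewise its $E$-predecessors.

In general, $E$ contains both directions of each tree edge. For the oriented version, it contains exactly one. Either choice can be made top-down, since each node has countably infinitely many children and $\Delta^{\mathcal I}$ is countably infinite.

For a set $X$ of atoms over $\Delta^{\mathcal I}$, define, with $r$ ranging over role names,
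$$X^\pi=\{A(d)\mid A(\pi(d))\in X\}\cup\{r(d,e)\mid (d,e)\in E,\ r(\pi(d),\pi(e))\in X\}.$$
By $(*)$, for every role $r$, the map $\pi$ is a bijection from the $r$-neighbors of $d$ in $X^\pi$ to those of $\pi(d)$ in $X$.

Put $\mathcal J=\mathcal I^\pi$ and $\mathcal A'=\mathcal A^\pi$. Then $\mathcal A'\subseteq\mathcal J$ and $\mathsf{ind}(\mathcal A')=\pi^{-1}(\mathsf{ind}(\mathcal A))$. The bijections show that $\mathcal J$ satisfies all concept inclusions of $\mathcal T_1$. Role inclusions are preserved because $E$ is symmetric or they involve role names only. By Lemma 1, $\pi$ is a homomorphism from $\mathsf{cl}_1(\mathcal J)$ to $\mathcal I$.

We claim that $\mathsf{sat}(\mathcal A^\pi)=\mathsf{sat}(\mathcal A)^\pi$. Rule (R1) concerns one individual. Each instance of (R2)–(R4) has exactly one role premise $r(b,c)$ and mentions no other individuals. Its role conclusions lie on the same pair $(b,c)$. In the oriented version, if there are such conclusions, then they and $r$ are role names. Consequently, at any preimage $r(d,e)$ of the role premise, the premises and conclusions of the instance on $(d,e)$ are preimages of those of the instance on $(b,c)$.

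This shows that $\mathsf{sat}(\mathcal A)^\pi$ is closed under the rules, which gives "$\subseteq$". For "$\supseteq$", we use induction on derivations from $\mathcal A$. A preimage of a role conclusion lies on a preimage of the role premise. By $(*)$, a preimage of a concept conclusion of (R2) or (R4) lies at the end of such a preimage. The lifted instance derives it, and instances of (R1) lift directly. This proves the claim.

The claim yields Points 1 and 2. These show that $\mathsf{sat}(\mathcal A')$ has no clash, so $\mathcal A'$ is consistent with $\mathcal T_2$ by Lemma 4. ∎

**Theorem 9.** *In the covered case, $\mathcal T_1\not\models_{\mathbf A,\mathbf Q}\mathcal T_2$ iff some tree pair $(\mathcal A,\mathcal J)$ satisfies one of the following:*

- **(W1)** *some atom $s(\varepsilon,b)\in D_{\mathsf{ind}}$ is false in $\mathsf{cl}_1(\mathcal J)$;*
- **(W2)** *$D_\varepsilon\not\to^{\mathsf{fin}}\mathsf{cl}_1(\mathcal J)$.*

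*In the forward case, the same holds with oriented tree pairs.*

*Proof.* "$\Leftarrow$". The pair $(\mathcal A,\mathsf{cl}_1(\mathcal J))$ is a counterexample, so Lemma 5 applies.

"$\Rightarrow$". Take a counterexample $(\mathcal A,\mathcal I)$ with $\mathcal I$ countably infinite. By Lemma 7, there is an individual $a$ such that some $s(a,b)\in D_{\mathsf{ind}}$ is false in $\mathcal I$ or some finite $F\subseteq D_a$ has no match. Apply Lemma 8 at $a$. By Point 2, every $r$-path in $\mathsf{sat}(\mathcal A)$ that starts or ends at $a$ lifts to one in $\mathsf{sat}(\mathcal A')$ that starts or ends at $\varepsilon$.

In the first situation, lift the edge or path that yields $s(a,b)$. This gives an atom $s(\varepsilon,b')$ of $\mathsf{cl}_2(\mathsf{sat}(\mathcal A'))$ with $\pi(b')=b$. It is false in $\mathsf{cl}_1(\mathcal J)$ since $\pi$ is a homomorphism.

In the second situation, identify $\mathcal W|_a$ with $\mathcal W|_\varepsilon$ by Point 1. This lifts every atom of $F$ that comes from within $\mathcal W|_a$ to an atom of $D_\varepsilon$. Any other atom of $F$ has the form $s(b,y)$ and comes from a $t$-path that runs from $b$ to $a$ in $\mathsf{sat}(\mathcal A)$ and then down to $y$. Lifting the first part gives $s(b',y)\in D_\varepsilon$ with $\pi(b')=b$. A match of the finitely many lifted atoms, composed with $\pi$, would be a match of $F$. So (W2) holds. ∎

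### 3.3 From Tame to Covered Inputs

**Proposition 10.** *Entailment for a tame triple reduces in polynomial time to at most $|\mathcal T_2|+1$ entailment tests for covered triples. Each test has first TBox $\mathcal T_1$ and a second TBox of size polynomial in $|\mathcal T_2|$.*

*Proof.* Consider each role name $t$ that occurs in a critical pair $(t,s)$ with $s$ simple in $\mathcal T_1$. We test whether

$(\dagger)$ some finite $\mathbf A$-ABox $\mathcal A$ consistent with both TBoxes satisfies $\mathcal T_2,\mathcal A\models\exists xyz\,(t(x,y)\wedge t(y,z))$.

To do so, extend $\mathcal T_2$ to $\mathcal T_2'$ by
$$\top\sqsubseteq Y,\qquad Y\sqsubseteq\forall t.Y_1,\qquad Y\sqsubseteq\forall t^-.Y_2,\qquad Y_1\sqcap Y_2\sqsubseteq X,$$
with fresh concept names, and restore (P). Every model of $\mathcal T_2$ expands to a model of $\mathcal T_2'$, and $X$ can be left empty exactly when there is no $t$-path of length two. Since $X$ does not occur in $\mathcal T_1$ or $\mathbf A$, condition $(\dagger)$ is equivalent to $\mathcal T_1\not\models_{\mathbf A,\{X\}}\mathcal T_2'$. This test has no critical pairs, so it is covered.

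Suppose that $(\dagger)$ holds for some $t$. By Lemma 4, an element of some $\mathcal W|_a$ has both a $t$-neighbor and a $t^-$-neighbor in $\mathcal W_{\mathcal A}$. Apply Lemma 8 at $a$ to any countably infinite model of $\mathcal T_1$ and $\mathcal A$. Then $\mathcal W_{\mathcal A'}$ also has a $t$-path $x,y,z$, and its closure contains $s(x,y)$, $s(y,z)$, and $s(x,z)$. As $s$ is simple in $\mathcal T_1$, it connects only adjacent nodes in $\mathsf{cl}_1(\mathcal J)$. A tree has no closed walk of length three, so these atoms have no match. By Lemma 5, entailment fails.

Otherwise, delete $\mathsf{trans}(t)$ from $\mathcal T_2$ for all the roles $t$ considered. This preserves (P) and leaves saturations and skeletons unchanged. For finite $\mathbf A$-ABoxes consistent with both TBoxes, the skeleton has no $t$-path of length two, so its closure is unchanged as well. By Lemma 4, the answer to the entailment problem is the same. By tameness, the new triple is covered. ∎

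## 4. Decidability and Complexity

This section proves the upper bounds. We write $N$ for the total size of $\mathcal T_1,\mathcal T_2,\mathbf A,\mathbf Q$.

**Theorem 11.** *Given a $\mathcal{SHIQ}$ TBox $\mathcal T_1$, a Horn-$\mathcal{SHIQ}$ TBox $\mathcal T_2$, and signatures $\mathbf A,\mathbf Q$, one can decide $\mathcal T_1\models_{\mathbf A,\mathbf Q}\mathcal T_2$*

1. *in time $2^{N^{\mathrm{poly}(|\mathcal T_2|)}}$ if $(\mathcal T_1,\mathcal T_2,\mathbf Q)$ is tame;*
2. *in time $2^{2^{\mathrm{poly}(N)}}$ if both TBoxes are forward.*

CQ entailment, inseparability, and conservative extensions are 2ExpTime-hard in $\mathcal{ELI}$ and in Horn-$\mathcal{ALC}$ (Botoeva et al., 2019; Jung et al., 2020). Inputs in these two logics are tame. With the remarks after Definition 3, Theorem 11 therefore gives the following.

**Corollary 12.** *CQ entailment, inseparability, and conservative extensions are 2ExpTime-complete*

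1. *in Horn-$\mathcal{SIQ}$, Horn-$\mathcal{SHQ}$, Horn-$\mathcal{ALCHIQ}$, and all their fragments that contain $\mathcal{ELI}$ or Horn-$\mathcal{ALC}$;*
2. *in Horn-$\mathcal{SHIQ}$ on tame inputs, where for inseparability both $(\mathcal T_1,\mathcal T_2,\mathbf Q)$ and $(\mathcal T_2,\mathcal T_1,\mathbf Q)$ must be tame.*

The difficult condition in Theorem 9 is (W2). We first solve an abstract version of it and then encode tree pairs.

### 4.1 Refutations

A *labeled tree* is a map $L:\{0,1\}^*\to\Sigma$ with $\Sigma$ finite. It is *regular* if it has finitely many distinct subtrees. We use two-way alternating parity tree automata (2ATAs) with a fixed number of priorities. A branch of a run is accepting if it is finite or the largest priority seen infinitely often is even. We assume that each label tells whether its node is the root, a left child, or a right child, which a 2ATA can verify.

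We need two facts. Emptiness of a 2ATA with $k$ states is decidable in time $2^{\mathrm{poly}(k)}$ times a polynomial in the size of the automaton (Vardi, 1998). Moreover, every 2ATA is equivalent to a nondeterministic parity tree automaton, so it accepts a regular tree if it accepts any tree (Vardi, 1998; Rabin, 1972).

A *walker* $\alpha$ is a nondeterministic finite automaton whose transitions are tests or moves. A test checks that the current label belongs to a given subset of $\Sigma$. The move $\downarrow_i$ leads from $v$ to $vi$, and $\uparrow_i$ leads from $vi$ to $v$. In a labeled tree, $R_\alpha$ is the set of pairs $(v,w)$ such that $\alpha$ can start at $v$ in an initial state and reach $w$ in a final state. This relation is definable in monadic second-order logic (MSO). Reversing all transitions and exchanging $\downarrow_i$ with $\uparrow_i$, and initial with final states, gives a walker for its converse.

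A *system* $\mathcal S$ has a finite set $P$ of states, an initial state $p_0$, and a finite set $C(p)$ of *challenges* for each $p\in P$. A challenge is a finite set of *responses* $(\alpha,p')$, where $\alpha$ is a walker and $p'\in P$. Let $|\mathcal S|$ be the total number of states, challenges, responses, and walker states.

Given a labeled tree, a *position* is a pair in $\{0,1\}^*\times P$. Let $G_0$ contain all positions, and put
$$(v,p)\in G_{n+1}\quad\text{iff}\quad\forall c\in C(p)\ \ \exists(\alpha,p')\in c\ \ \exists w:\ (v,w)\in R_\alpha\text{ and }(w,p')\in G_n .$$
Then $G_0\supseteq G_1\supseteq\cdots$. The system *fails* on the tree if $(\varepsilon,p_0)\notin G_n$ for some $n$.

Let $f$ be a partial function that assigns to positions $(v,p)$ challenges from $C(p)$. Write $(v,p)\succ(w,p')$ if $f(v,p)$ is defined and contains some $(\alpha,p')$ with $(v,w)\in R_\alpha$. We call $f$ a *refutation* if its domain contains $(\varepsilon,p_0)$ and is closed under $\succ$-successors. It is *bounded* if the lengths of $\succ$-paths have a finite bound.

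**Lemma 13.** *$\mathcal S$ fails on a labeled tree iff it has a bounded refutation there.*

*Proof.* Suppose $(\varepsilon,p_0)\notin G_n$. For each position outside $G_n$, let its rank be the least $i$ such that it lies outside $G_i$. Let $f$ select a challenge all of whose responses lead only to positions outside $G_{i-1}$. This is a refutation. Ranks are at most $n$ and decrease along $\succ$.

Conversely, let $f$ be a refutation. By induction on $n\geq1$, a position in its domain from which all $\succ$-paths have fewer than $n$ edges is not in $G_n$. ∎

An infinite *forward* path has the form $z_0\succ z_1\succ\cdots$, and an infinite *backward* path has the form $\cdots\succ z_1\succ z_0$. Excluding only forward paths does not give boundedness. In Example 6, every attempt to follow $r$ from some $b_n$ eventually stops, yet these attempts have unbounded length. The backward path through $\dots,b_3,b_2,b_1$ reveals this.

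**Lemma 14.** *Let $L$ be a regular tree and $P$ a finite set. Let $\succ$ be a relation on $\{0,1\}^*\times P$ such that, for all $p,p'\in P$, the relation $\{(x,y)\mid(x,p)\succ(y,p')\}$ is MSO-definable in $L$. If there are arbitrarily long $\succ$-paths, then there is an infinite forward or backward path.*

*Proof.* We may assume that there is no cycle. Then for some fixed $p$, paths contain arbitrarily many distinct positions with state $p$. Transitive closure is MSO-definable, so there is a formula $\varphi(x,y)$ expressing $(x,p)\succ^+(y,p)$. Let $k$ be its quantifier rank. There are arbitrarily large finite sets $X$ of nodes in which any two distinct nodes satisfy $\varphi$ in one of the two orders.

For every $m$, a large enough $X$ yields nodes $v_1,\dots,v_m$, each a proper ancestor of the next, and nodes $x_i\in X$ such that $x_i$ is in the subtree of $v_i$ but not in that of $v_{i+1}$. Indeed, suppose that the subtree of $v_i$ contains at least $2\ell+1$ nodes of $X$, with $\ell\ge1$. One child of their longest common prefix has at least $\ell$ of them in its subtree, but not all. Take it as $v_{i+1}$, and take one of the remaining nodes as $x_i$.

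The *context at $v$* is $L$ with the subtree at $v$ replaced by a distinguished unlabeled leaf. We use the composition theorem for MSO (Shelah, 1975) in the following form. If a tree or a context is plugged into a context, where both may have marked nodes, then the rank-$k$ theory of the result depends only on the rank-$k$ theories of the two parts.

Color each index $i$ with three items:

- the subtree at $v_i$;
- the rank-$k$ theory of this subtree with $x_i$ marked;
- the rank-$k$ theory of the context at $v_i$.

As $L$ is regular, there are finitely many colors. For large $m$, two indices $i<j$ have the same color. Write $v=v_i$, $v_j=vw$, and $x_i=vu$, and put $y_\ell=vw^\ell u$.

The subtrees at all nodes $vw^\ell$ are equal. The node $x_i=y_0$ lies outside the subtree at $vw$, and this subtree has the same rank-$k$ theory whether $x_j$ or $y_1$ is marked. By composition, $(L,x_i,x_j)$ and $(L,y_0,y_1)$ have the same rank-$k$ theory.

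The context at $vw^{\ell+1}$ arises from the context at $vw^\ell$ by plugging in one fixed context. For $\ell=0$, this does not change the rank-$k$ theory, so by induction it never does. Now $(L,y_\ell,y_{\ell+1})$ arises from the context at $vw^\ell$ by plugging in the subtree at $v$ with the nodes $u$ and $wu$ marked. Its rank-$k$ theory is therefore independent of $\ell$.

Since $\varphi(x_i,x_j)$ or $\varphi(x_j,x_i)$ holds, we have $\varphi(y_\ell,y_{\ell+1})$ for all $\ell$, or $\varphi(y_{\ell+1},y_\ell)$ for all $\ell$. Concatenating the corresponding paths gives an infinite forward or backward path. ∎

**Proposition 15.** *Given a 2ATA $\mathfrak A$ with $k$ states and a system $\mathcal S$, one can decide whether $\mathcal S$ fails on some tree accepted by $\mathfrak A$ in time $2^{\mathrm{poly}(k+|\mathcal S|)}$ times a polynomial in the input size.*

*Proof.* Extend the label of each node $v$ by a partial function $f(v,\cdot)$ that selects challenges. This multiplies the alphabet size by at most $2^{|\mathcal S|}$. We build a 2ATA $\mathfrak B$ that runs $\mathfrak A$, checks that $f(\varepsilon,p_0)$ is defined, and starts two checks from every position in the domain of $f$.

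- The *forward check* at $(v,p)$ rejects if $f(v,p)$ is undefined. Otherwise it branches universally over all $(\alpha,p')\in f(v,p)$ and all runs of $\alpha$. Whenever a run reaches a final state at a node $w$, it starts the forward check at $(w,p')$.
- The *backward check* at $(w,p')$ branches universally over all $p\in P$, all $c\in C(p)$, all responses $(\alpha,p')\in c$, and all runs of the converse of $\alpha$. Whenever a run reaches a final state at a node $v$ with $f(v,p)=c$, it starts the backward check at $(v,p)$.

The states that start a check have priority 1, and all other new states have priority 0. Thus $\mathfrak B$ accepts exactly when $\mathfrak A$ accepts and $f$ is a refutation without infinite forward or backward paths. It has polynomially many states in $k+|\mathcal S|$.

If $\mathcal S$ fails on a tree accepted by $\mathfrak A$, then $\mathfrak B$ accepts some tree by Lemma 13. Conversely, if $\mathfrak B$ accepts some tree, then it accepts a regular one. There, $f$ is part of the labeling, so $\succ$ is MSO-definable. By Lemma 14, $f$ is bounded, and by Lemma 13, $\mathcal S$ fails. It thus suffices to test $\mathfrak B$ for emptiness. ∎

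### 4.2 Automata Construction

We represent $n_1\cdots n_k\in\mathbb N^*$ by the binary node $1^{n_1}0\cdots1^{n_k}0$. These *element nodes* are exactly the root and the left children. The children of an element are reached by $\downarrow_1^*\downarrow_0$. Its parent is reached by $\uparrow_0\uparrow_1^*$ followed by a test for being an element node.

A labeled tree encodes three sets of atoms $\mathcal A,\mathcal J,\mathcal B$ over the symbols of the input. For each of them, the label of an element $d$ lists the concept names at $d$ and the roles carried by the pair (parent of $d$, $d$). The role lists are empty at the root. Labels also have one marker bit. The alphabet has size $2^{O(N)}$.

**Lemma 16.** *One can construct in time $2^{\mathrm{poly}(N)}$ a 2ATA with $\mathrm{poly}(N)\cdot2^{O(|\mathcal T_2|)}$ states that accepts exactly the encodings in which $(\mathcal A,\mathcal J)$ is a tree pair and $\mathcal B=\mathsf{sat}(\mathcal A)$. The same holds for oriented tree pairs.*

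*Proof.* The automaton runs three tests in parallel.

First, it checks that $\mathcal A$ uses only symbols from $\mathbf A$, that $\varepsilon\in\mathsf{ind}(\mathcal A)$, that $\mathcal A\subseteq\mathcal J$, that $\mathcal J\models\mathcal T_1^\flat$, and, if required, that $\mathcal J$ is oriented. For each statement and element, it suffices to inspect the parent and scan the children while counting up to the number in the statement. Scans that must find something have odd priority. Polynomially many states suffice.

Second, it checks that $\mathcal B$ contains $\mathcal A$, is closed under (R1)–(R4), and has no clash. Rule (R1) and satisfiability of types are checked only at elements of $\mathsf{ind}(\mathcal A)$, which are recognized by a scan. Up to the choice of individuals, there are $2^{O(|\mathcal T_2|)}$ rule instances, and each concerns one element or two adjacent ones. At-most restrictions are handled as in the first test.

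Third, it checks that every assertion of $\mathcal B$ is derivable. To verify an assertion, it accepts if the assertion is in $\mathcal A$. Otherwise it guesses a rule instance over $\mathsf{ind}(\mathcal A)$ with that conclusion, walks to the adjacent element involved if there is one, and verifies all premises. All states used for this have odd priority. By König's lemma, accepting runs correspond to finite derivations.

The last two tests say that $\mathcal B=\mathsf{sat}(\mathcal A)$ and that there is no clash. By Lemma 4, the latter is consistency with $\mathcal T_2$. ∎

The closure of $\mathcal J$ is not stored in the labels, but walkers can compute it.

**Lemma 17.** *For every set $\sigma$ of roles, there is a walker $\alpha_\sigma$ with $N^{O(|\sigma|+1)}$ states that, started at an element $d$ of an encoded tree pair, ends exactly at the $\sigma$-neighbors of $d$ in $\mathsf{cl}_1(\mathcal J)$.*

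*Proof.* The walker chooses one of three options, where edges and their roles refer to $\mathcal J$ and transitivity refers to $\mathcal T_1$.

1. Follow one edge that carries $\sigma$.
2. Choose a transitive $u_s\sqsubseteq_1^*s$ for every $s\in\sigma$. Follow a non-empty path of tree edges, each of which carries all the $u_s$.
3. For each $s\in\sigma$ in turn, verify that some edge at $d$ carries both $u$ and $u^-$ for a transitive $u\sqsubseteq_1^*s$. End at $d$.

In Option 3, the edge to the parent is visible in the label of $d$, and after inspecting a child the walker can return to $d$. Each option yields a $\sigma$-neighbor.

Conversely, let $e$ be a $\sigma$-neighbor of $d$. If $e\ne d$, then every path from $d$ to $e$ traverses each edge of the simple path from $d$ to $e$ in that direction. So Option 1 applies if $d$ and $e$ are adjacent, because $\mathcal J$ satisfies the role inclusions, and Option 2 applies otherwise. If $e=d$, then each $s\in\sigma$ is witnessed by a closed $u$-path with $u\sqsubseteq_1^*s$ transitive. This path first returns to $d$ through the edge by which it left, so Option 3 applies. ∎

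For $\sigma=\emptyset$, the walker reaches every element. Hence the parts of the skeleton that are not $\mathbf Q$-connected to the ABox need no separate treatment.

#### Condition (W1)

Extend the automaton from Lemma 16 so that it guesses a $\mathbf Q$-role $s$ and verifies two conditions. Some marked element is reachable from $\varepsilon$ in $\mathcal B$ by an $s$-edge, or by a non-empty $t$-path with $t\sqsubseteq_2^*s$ transitive in $\mathcal T_2$. No marked element is reachable from $\varepsilon$ by $\alpha_{\{s\}}$.

The resulting automaton accepts some tree iff some (oriented) tree pair satisfies (W1). The emptiness test meets the bounds of Theorem 11.

#### Condition (W2) in the Covered Case

We try each type $\tau_0$ and let the automaton from Lemma 16 check that $\mathsf{tp}(\varepsilon)=\tau_0$. Define a system whose states are the types and an extra state $\mathsf{ok}$ without challenges. The initial state is $\tau_0$. A type $\tau$ has the following challenges:

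- for each $A\in\tau\cap\mathbf Q$, the challenge $\{(A?,\mathsf{ok})\}$, where the walker $A?$ tests that $A$ holds at the current element in $\mathcal J$;
- for each link with $\tau\rightsquigarrow(\rho,\tau')$, the challenge $\{(\alpha_{\rho|\mathbf Q},\tau')\}$, where $\rho|\mathbf Q$ is the set of $\mathbf Q$-roles in $\rho$.

In the tree generated from $\tau$, consider the $\mathbf Q$-concept atoms at depth less than $n$ and the $\mathbf Q$-role atoms between elements of depth at most $n$. By Lemma 17 and induction on $n$, we have $(d,\tau)\in G_n$ iff these atoms can be made true in $\mathsf{cl}_1(\mathcal J)$ with the root sent to $d$.

For $\tau=\tau_0$, these sets of atoms are finite and increasing, and their union is $D_\varepsilon$. So (W2) holds iff the system fails. The system has size $N^{O(|\mathcal T_2|+1)}$, and Proposition 15 decides whether it fails on some tree pair. Together with Theorem 9 and Proposition 10, this proves Point 1 of Theorem 11.

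#### Condition (W2) in the Forward Case

Here all roles that we consider are role names, and the tree pair is oriented. The set $D_\varepsilon$ now contains atoms between distant elements. We show that a finite memory suffices to check them.

Let $K$ be the set of role names that are transitive in $\mathcal T_1$, and put
$$U(d,e)=\{u\in K\mid(d,e)\in(u^{\mathcal J})^+\}.$$
Write $d\Rightarrow e$ if $\mathcal J$ has a non-empty path of role-name edges from $d$ to $e$. In an oriented tree, such a path never turns back, so it is the unique simple path. Consequently, if $d\Rightarrow e\Rightarrow e'$, then
$$U(d,e')=U(d,e)\cap U(e,e'),\qquad (d,e')\in s^{\mathsf{cl}_1(\mathcal J)}\ \text{ iff }\ u\sqsubseteq_1^*s\text{ for some }u\in U(d,e').\tag{1}$$

Call $t$ *visible* if it occurs in a critical pair $(t,s)$. A set $U\subseteq K$ is *good for $t$* if, for every critical pair $(t,s)$, it contains some $u\sqsubseteq_1^*s$. Supersets of good sets are good. The *profile* of the tree pair is
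$$\Phi=\{(t,U(b,\varepsilon))\mid t\text{ is visible and }\mathsf{sat}(\mathcal A)\text{ has a non-empty }t\text{-path from }b\text{ to }\varepsilon\}.$$
Each such $b$ satisfies $b\Rightarrow\varepsilon$, because the rules add role names only to pairs that already carry one.

Let $h$ map the elements of $\mathcal W|_\varepsilon$ up to some depth into $\mathsf{cl}_1(\mathcal J)$, with $h(\varepsilon)=\varepsilon$, and suppose that it preserves the $\mathbf Q$-roles on edges. An edge $(x,y)$ that carries a visible role also carries a role name from $\mathbf Q$, so $h(x)\Rightarrow h(y)$.

If the edge into $y$ carries a visible $t$, let $\mathsf{top}_t(y)$ be the highest ancestor of $y$ in $\mathcal W|_\varepsilon$ from which a $t$-path leads to $y$. The atoms of $D_\varepsilon$ that come from $t$-paths of length at least two ending in $y$ hold under $h$ iff both of the following are true:

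- **(a)** if $\mathsf{top}_t(y)$ is not the parent of $y$, then $U(h(\mathsf{top}_t(y)),h(y))$ is good for $t$;
- **(b)** if $\mathsf{top}_t(y)=\varepsilon$, then $U_0\cap U(\varepsilon,h(y))$ is good for $t$, for all $(t,U_0)\in\Phi$.

This follows from (1). For paths that start in $\mathcal W|_\varepsilon$, the highest starting point gives the smallest set $U$, which yields (a). All other paths start at an individual and pass through $\varepsilon$, which yields (b). In particular, one individual $b$ for each pair in $\Phi$ is enough. So up to any given depth, finitely many atoms of $D_\varepsilon$ imply all the others.

We try all types $\tau_0$ and all of the doubly exponentially many candidates for $\Phi$. The automaton from Lemma 16 additionally checks that $\mathsf{tp}(\varepsilon)=\tau_0$ and that $\Phi$ is the profile. For the latter, a walker follows $t$-edges of $\mathcal B$ backwards from $\varepsilon$ and intersects the sets of roles from $K$ that these edges carry in $\mathcal J$. By (1), it computes $U(b,\varepsilon)$. For each pair $(t,U)$, the automaton requires a run with result $U$ if $(t,U)\in\Phi$ and forbids one otherwise. This takes exponentially many states.

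The system has the states $\mathsf{ok}$, $\mathsf{init}$, and $(\tau,g)$, where $\tau$ is a type and $g$ is a partial function from visible roles to $2^K\times\{0,1\}$. At an element $y$, the value $g(t)$ is meant to record $U(h(\mathsf{top}_t(y)),h(y))$ and whether $\mathsf{top}_t(y)=\varepsilon$. The initial state $\mathsf{init}$ is treated as $(\tau_0,\emptyset)$, except where stated.

Concept challenges are as in the covered case. For each link with $\tau\rightsquigarrow(\rho,\tau')$, the state $(\tau,g)$ has one challenge. Its candidate responses are
$$\bigl(\alpha_{(\rho|\mathbf Q)\cup V},\ (\tau',g')\bigr)\qquad\text{for }V\subseteq K,$$
where $g'$ is defined on the visible roles $t\in\rho$ by
$$g'(t)=\begin{cases}(V,1)&\text{if the current state is }\mathsf{init},\\(U\cap V,\beta)&\text{if }g(t)=(U,\beta),\\(V,0)&\text{otherwise.}\end{cases}$$
A candidate belongs to the challenge iff, whenever $g'(t)=(U',\beta')$:

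- if $g(t)$ is defined, then $U'$ is good for $t$;
- if $\beta'=1$, then $U_0\cap U'$ is good for $t$, for all $(t,U_0)\in\Phi$.

We claim that $(\varepsilon,\mathsf{init})\in G_n$ iff there is a match for the concept atoms of $D_\varepsilon$ at depth less than $n$ together with its role atoms that end at depth at most $n$.

Given a match $h$, answer the challenge for an edge $(x,y)$ by choosing $V=U(h(x),h(y))$ and moving to $h(y)$. By (1), the recorded values are the intended ones. By (a) and (b), the responses belong to the challenges.

Conversely, unfolding the definition of $G_n$ gives a map $h$ that preserves the $\mathbf Q$-concept atoms and the $\mathbf Q$-roles on edges up to the stated depths. Each chosen $V$ is a subset of $U(h(x),h(y))$, so each recorded set is a subset of the intended one. As supersets of good sets are good, (a) and (b) hold, and $h$ is a match. This proves the claim.

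Since finitely many atoms suffice for each depth, (W2) holds iff the system fails. The system has size $2^{\mathrm{poly}(N)}$. Proposition 15 and Theorem 9 now give Point 2 of Theorem 11. ∎

## 5. Undecidability

We show that the assumptions of Theorem 11 cannot simply be dropped.

**Theorem 18.** *CQ conservative extensions, entailment, and inseparability are undecidable in Horn-$\mathcal{SHI}$. This holds even if all concept inclusions have the form $A\sqsubseteq B$ or $A\sqsubseteq\exists r.B$, and $\mathbf A=\mathbf Q$ is a fixed signature with a single role name.*

The proof makes a query follow two counters at once. A query with two coupled strands also drives the undecidability proof for linear rules by Jung et al. (2022). There, the coupling is generated by relations of high arity. We obtain it from overlapping transitive roles.

*Proof.* We use deterministic two-counter machines that work on their counters alternately. The states of such a machine $M$ are partitioned into $M_0$ and $M_1$, with initial state $q_0\in M_0$. An *instruction* $k=(q,z,\delta,q')$ *starts* in $q\in M_j$ and *ends* in $q'\in M_{1-j}$. It applies a test $z\in\{{=}0,{>}0\}$ to counter $j(k):=j$ and adds $\delta(k):=\delta\in\{-1,0,1\}$ to that counter. If the test is ${=}0$, then $\delta\geq0$. There is at most one instruction for each $(q,z)$.

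Inserting idle steps brings any two-counter machine into this form. So it is undecidable whether $M$ runs forever from empty counters (Minsky, 1967).

A *step* is a pair $(k,n)$ such that $n\in\mathbb N$ passes the test of $k$. Computations of $M$ correspond to sequences of steps $(k_0,n_0),(k_1,n_1),\dots$ such that

- **(C1)** $k_0$ starts in $q_0$, and $n_0=n_1=0$;
- **(C2)** $k_{i+1}$ starts in the state in which $k_i$ ends;
- **(C3)** $n_{i+2}=n_i+\delta(k_i)$.

Let $\mathbf A=\mathbf Q=\{\mathit{Start},\mathit{Init},\mathit{Zero},C_0,C_1,s\}$, where $s$ is the only role name.

**The TBox $\mathcal T_1$.** We first describe a tree $\mathcal H$. It has a spine $c_0,c_1,\dots$, and each step $(k,n)$ is a leaf attached to $c_n$. This leaf satisfies $C_{j(k)}$. It satisfies $\mathit{Init}$ if $k$ starts in $q_0$, and $\mathit{Zero}$ if the test of $k$ is ${=}0$.

For each state $q$, a role $u_q$ holds

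- in both directions between $c_n$ and $c_{n+1}$, for all $n$;
- from $(k,n)$ to $c_n$ if $k$ ends in $q$;
- from $c_n$ to $(k,n)$ if $k$ starts in $q$.

For all $j,i\in\{0,1\}$ and $\delta\in\{-1,0,1\}$, a role $v_{j,\delta,i}$ holds, with congruences taken modulo 2,

- from $(k,n)$ to $c_n$ if $j(k)=j$, $\delta(k)=\delta$, and $n\equiv i$;
- from $c_n$ to $c_{n+\delta}$ if $\delta\ne0$, $n\equiv i$, and $n+\delta\geq0$;
- from $c_n$ to $(k,n)$ if $j(k)=j$ and $n\equiv i+\delta$.

For each of these roles $w$, the TBox $\mathcal T_1$ contains $\mathsf{trans}(w)$ and $w\sqsubseteq s$.

To generate $\mathcal H$, label $c_0$ with a concept name $H_*$, each $c_n$ with $n>0$ with $H_{n\bmod2}$, and each leaf $(k,n)$ with $L_k$. The label of a node determines the labels of its children, and the two labels on an edge determine its roles. For each pair $(A,B)$ of a parent label and a child label, add $A\sqsubseteq\exists e_{A,B}.B$ with a fresh role name $e_{A,B}$. Add $e_{A,B}\sqsubseteq w$ for each role $w$ above that holds downwards on such an edge, and $e_{A,B}\sqsubseteq w^-$ for each that holds upwards. Add $L_k\sqsubseteq A$ for each $A\in\{C_0,C_1,\mathit{Init},\mathit{Zero}\}$ that holds at the leaves for $k$. Finally, add $\mathit{Start}\sqsubseteq\exists e.H_*$ with $e$ fresh.

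**Claim.** In $\mathsf{cl}_1(\mathcal H)$, the role $s$ leads from $(k,n)$ to $(k',n')$ iff

1. $k'$ starts in the state in which $k$ ends, or
2. $j(k')=j(k)$ and $n'=n+\delta(k)$.

The spine is strongly connected by each $u_q$, so the $u_q$-paths between leaves give exactly the first alternative. A $v_{j,\delta,i}$-path can leave $(k,n)$ only if $j=j(k)$, $\delta=\delta(k)$, and $i\equiv n$. If $\delta=0$, it cannot move along the spine, and it reaches exactly the leaves for counter $j$ at $c_n$. If $\delta\ne0$, it must continue from $c_n$ to $c_{n+\delta}$. By parity, it cannot move further along the spine, and it reaches exactly the leaves for counter $j$ there. This proves the claim. Note that the first alternative implies $j(k')\ne j(k)$.

**The TBox $\mathcal T_2$.** We extend $\mathcal T_1$ by the following statements, which use fresh symbols and do not depend on $M$. Subscripts of $g$ and $t$ are taken modulo 3, and $X_8$ stands for $X_2$.
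$$\mathit{Start}\sqsubseteq\exists e'.X_0,\qquad X_0\sqsubseteq\mathit{Init},\qquad X_0\sqsubseteq\mathit{Zero},\qquad X_1\sqsubseteq\mathit{Zero},$$
$$X_i\sqsubseteq\exists g_i.X_{i+1},\qquad X_i\sqsubseteq C_{i\bmod2}\qquad(0\le i\le7),$$
$$g_i\sqsubseteq t_i,\qquad g_i\sqsubseteq t_{i-1},\qquad t_i\sqsubseteq s,\qquad\mathsf{trans}(t_i)\qquad(0\le i\le2).$$
They generate a path $x_0,x_1,\dots$ whose maximal $t_j$-paths are the triples $x_i,x_{i+1},x_{i+2}$ with $i\equiv j\pmod3$. The $\mathbf Q$-atoms of its closure are therefore exactly
$$\mathit{Init}(x_0),\quad\mathit{Zero}(x_0),\quad\mathit{Zero}(x_1),\quad\text{and}\quad C_{i\bmod2}(x_i),\quad s(x_i,x_{i+1}),\quad s(x_i,x_{i+2})\quad(i\geq0).$$
A match of these atoms in $\mathsf{cl}_1(\mathcal H)$ sends each $x_i$ to a step for counter $i\bmod2$. The first three atoms express (C1). By the claim, $s(x_i,x_{i+1})$ expresses (C2) and $s(x_i,x_{i+2})$ expresses (C3). Thus the matches of the atoms on $x_0,\dots,x_m$, for $m\geq1$, are exactly the computations with $m+1$ steps. The matches of all atoms are exactly the infinite computations.

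**Correctness.** Let $\mathcal A$ be any $\mathbf A$-ABox. Obtain $\mathcal U_1$ from $\mathcal A$ by attaching, via $e$, a copy of $\mathsf{cl}_1(\mathcal H)$ with its auxiliary symbols to each $a$ with $\mathit{Start}(a)\in\mathcal A$. Obtain $\mathcal U_2$ by also attaching, via $e'$, a copy of the closure of the path. The only symbol from $\mathbf A$ on the left-hand side of an inclusion is $\mathit{Start}$, and $s$ is not transitive. Hence $\mathcal U_i$ is a model of $\mathcal T_i$ and $\mathcal A$. By construction, it maps homomorphically into every such model, fixing the individuals. So it gives exactly the certain answers.

If $M$ runs forever, map each copy of the path into the copy of $\mathsf{cl}_1(\mathcal H)$ at the same individual, and use the identity elsewhere. This map from $\mathcal U_2$ to $\mathcal U_1$ preserves all $\mathbf Q$-atoms, so $\mathcal T_1\models_{\mathbf A,\mathbf Q}\mathcal T_2$.

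Otherwise, there is an $m\geq 1$ for which $M$ has no computation with $m+1$ steps. The atoms on $x_0,\dots,x_m$ then form a Boolean CQ that follows from $\{\mathit{Start}(a)\}$ under $\mathcal T_2$ but not under $\mathcal T_1$.

Since $\mathcal T_1\subseteq\mathcal T_2$, the three problems coincide on these inputs. ∎

The argument applies equally when the ABox is fixed to $\{\mathit{Start}(a)\}$. Hence CQ inseparability of Horn-$\mathcal{SHI}$ *knowledge bases* is undecidable too, in contrast to the case of Horn-$\mathcal{ALCHI}$ (Botoeva et al., 2016).

## 6. Conclusion

Within Horn-$\mathcal{SHIQ}$, any two of transitivity, role inclusions, and inverse roles can be combined with number restrictions without raising the complexity of query conservative extensions above 2ExpTime. All three together make the problem undecidable, but the 2ExpTime bound is regained on tame inputs. In particular, it is always possible to admit those query roles that the original TBox declares transitive.

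Two questions remain. For forward TBoxes and inputs that are not tame, our algorithm is double exponential in both TBoxes, and we do not know whether the dependence on $\mathcal T_1$ can be made single exponential. We have also not treated deductive conservative extensions with transitive roles. They lead to simulations rather than homomorphisms, and the cyclic queries behind Theorem 18 are not available there.
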